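\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\Opt}{Opt}

\title{Ties Determine the Cost of Bayes-optimal Hierarchical Classification over Asymmetric Tree-Distance Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\pagebreak

\section{Abstract}
In hierarchical classification the labels are the nodes of a tree, and a Bayes optimal label is computed from the probabilities of subtrees. \citet{mekala} showed that on a balanced tree few of these probabilities have to be read, provided that the loss is an asymmetric tree distance with monotone thresholds. We ask how many have to be read for an arbitrary tree with arbitrary asymmetric weights. The answer depends on the weights through their ties. Let $t$ be the largest number of nodes that lie between labels which are simultaneously optimal for a distribution of full support, and let $\sigma_V\le\log_2 n$ be the cost of binary search in the tree. We give an algorithm that inspects at most $\sigma_V+t$ nodes, and we prove that for every loss this is within a factor of $3$ of the best possible. The assumptions of \citet{mekala} hold, for some choice of root, exactly when $t=0$. When the distribution is given by a hierarchical softmax, we determine the optimal worst-case cost exactly.

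\section{Introduction}
A hierarchical classifier predicts a node of a tree of labels. Under the asymmetric tree-distance loss, each edge has one weight for each direction, and a prediction pays for the directed path from the true label to the predicted one. The Bayes optimal label is a function of the probabilities of the subtrees. In a large hierarchy each of these probabilities typically comes from its own classifier, so the number of probabilities read is a natural measure of the cost of a prediction.

For the symmetric loss, \citet{ramaswamy} showed that one can descend from the root while the subtree probability exceeds $1/2$. \citet{mekala} extended this descent to asymmetric losses whose thresholds start at $1/2$ or more and increase down the tree. For all other asymmetric losses they compute the risk of every node. \citet{plaud} treat a wider class of losses by discarding candidates with local threshold tests, after computing all subtree probabilities. Best-first search is used to evaluate fewer node classifiers for the $0/1$ loss \citep{pct} and for set-valued prediction \citep{mortier}, and \citet{busa} study the cost of prediction in probabilistic label trees. To our knowledge, no earlier work determines which asymmetric losses can be decoded cheaply, or gives a decoder whose cost is close to optimal for each of them.

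Our answers are in terms of the \emph{tie number} $t$ of the loss and the costs $\sigma_V,\sigma_E$ of binary search in the tree by node and edge queries, all defined in Section~\ref{sec:notation}. We make the following contributions:
\begin{itemize}
\item When one query returns the subtree probabilities at a node and at its children, we show for every tree and every asymmetric loss that the optimal worst-case number of queries lies between $\max\{\sigma_V,(t+1)/2\}$ and $\sigma_V+t$. Randomization saves at most a constant factor.
\item When one query returns a single subtree probability, we show that the optimum is $\Theta(\sigma_E+t)$ if either the degree or the asymmetry ratio is bounded. With neither restriction, we give a polynomial-time algorithm within a factor $\mathcal O(\log n)$ of the optimum.
\item For a hierarchical softmax with arbitrary costs on its node classifiers, we show that the optimal worst-case cost equals the largest total cost of the ancestors of a tie.
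\item We give an explicit test for whether two labels can be tied, and we show that the assumptions of \citet{mekala} are the case $t=0$, up to the choice of root.
\end{itemize}

Our algorithm combines optimal search in trees \citep{schaffer,lamyue,onak} with $A^*$ search \citep{hart}. It uses thresholds modelled on the max--min formula of isotonic regression \citep{barlow} and on ironing \citep{myerson}. The classical optimality theory of $A^*$ \citep{dechter} compares algorithms that explore outward from a given start, whereas we compare with algorithms that may query any node at any time. Our lower bounds are sensitivity arguments in the sense of \citet{nisan}. The main new step connects the two sides: when $A^*$ is started at a suitable node, all the nodes it opens are enclosed by a single tie of another distribution.

\section{Conventions and Notations}\label{sec:notation}
Let $H=([n],E,W)$ be a tree on $n\ge2$ labels with root $r$, in which every node has at most $k$ children. An \emph{arc} is an ordered pair of adjacent nodes, and $W$ gives every arc a positive weight. A \emph{subtree} is a nonempty connected set of nodes. We write $\Delta_n$ for the probability simplex on $[n]$ and $\delta_y$ for the point mass at $y$. A distribution is \emph{positive} if all its entries are positive. We use the following notation:

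$D(y),\ C(y),\ U(y)$ = descendants of $y$ including $y$, children of $y$, proper ancestors of $y$

$\ell(y,v)$ = weight of the directed path from the true label $y$ to the prediction $v$

$R_p(v)=\sum_y p_y\,\ell(y,v)$, and $\Opt(p)$ = set of minimizers of $R_p$

$B_{ab}$ = component containing $b$ after the edge $\{a,b\}$ is deleted

$S_y=p(D(y))$ and $S_{ab}=p(B_{ab})=1-S_{ba}$

$w(u,v)=\ell(u,v)+\ell(v,u)$, and $\tau(u,v)=\ell(u,v)/w(u,v)$ for $u\ne v$

$g_{uv}(s)=s\,w(u,v)-\ell(u,v)$, and $\phi_{ab}(s)=\max_{v\in B_{ab}}g_{av}(s)$

$\rho$ = largest value of $\ell(a,b)/\ell(b,a)$ over all arcs, the \emph{asymmetry ratio}

$\langle Z\rangle$ = smallest subtree containing the set $Z$

For an arc $(a,b)$ we call $S_{ab}$ its \emph{mass} and $\tau(a,b)$ its \emph{threshold}. In general $\tau(u,v)$ is the $w$-weighted average of the thresholds along the path from $u$ to $v$. Moving the prediction from $a$ to $b$ saves $\ell(b,a)$ if the true label is in $B_{ab}$ and costs $\ell(a,b)$ otherwise. Hence, as in \citep{mekala},
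\begin{equation}\label{eq:step}
R_p(a)-R_p(b)=g_{ab}(S_{ab})=w(a,b)\bigl(S_{ab}-\tau(a,b)\bigr).
\end{equation}
The functions $g_{uv}$ and $\phi_{ab}$ are nondecreasing. For any node $a$ on the path from $u$ to $v$,
\begin{equation}\label{eq:g}
g_{uv}(s)=g_{ua}(s)+g_{av}(s),\qquad g_{vu}(1-s)=-g_{uv}(s).
\end{equation}

\textbf{Queries.} An algorithm knows $H$ and its weights. It accesses an unknown $p\in\Delta_n$ through queries and must return an element of $\Opt(p)$. An \emph{edge query} returns the mass of one arc, or equivalently one number $S_y$. A \emph{node query} at $a$ returns $S_{ab}$ for all neighbours $b$ of $a$. We write $Q_E$ and $Q_V$ for the least worst-case numbers of edge and node queries of a deterministic algorithm.

\textbf{Search numbers.} For a one-node tree $B$ put $\sigma_V(B)=\sigma_E(B)=0$. Otherwise put
\[
\sigma_V(B)=1+\min_{\text{nodes }a}\ \max_{B'}\sigma_V(B'),\qquad
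\sigma_E(B)=1+\min_{\text{edges }e}\ \max_{B'}\sigma_E(B'),
\]
where $B'$ ranges over the components of $B-a$ and $B-e$ respectively. Neither number increases on passing to a subtree. Deleting centroids gives $\sigma_V(B)\le\log_2|B|$. We omit the argument when $B=H$.

\textbf{Ties.} A \emph{tie} is a set $\Opt(p)$ with $p$ positive. A tie $Z$ \emph{encloses} a node if that node lies strictly between two nodes of $Z$, that is, if it has degree at least $2$ in $\langle Z\rangle$. The \emph{tie number} $t$ is the largest number of nodes enclosed by one tie.

\begin{tcolorbox}
\textbf{Note:} Algorithms must be correct on all of $\Delta_n$, but ties are defined by positive distributions only. On a symmetric path with mass $1/2$ at each end, every node is optimal. Nevertheless every symmetric loss has $t=0$, by Theorem~\ref{thm:monotone}.
\end{tcolorbox}

\section{Ties between Bayes optimal classifications}

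\subsection{Ties and the assumptions over asymmetric loss}
Call the path between distinct nodes $u$ and $v$ an \emph{arch} if $\tau(u,a)>\tau(u,v)$ for every node $a$ strictly between them. Let $d$ be the largest number of interior nodes of an arch. This number can be computed from the weights in polynomial time.

\begin{theorem}\label{thm:arch}
\begin{enumerate}[label=(\alph*)]
\item Two distinct nodes lie in a common tie if and only if the path between them is an arch.
\item For every tie $Z$, the tree $\langle Z\rangle$ has at most $1+\rho$ leaves.
\item $d\le t\le\rho d$, and $t=d$ if $H$ is a path.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $a\ne u$ on the path from $u$ to $v$, let $\bar S(a)$ be the $w$-weighted average of the masses of the arcs from $u$ to $a$. By \eqref{eq:step},
\[
R_p(u)-R_p(a)=w(u,a)\bigl(\bar S(a)-\tau(u,a)\bigr).
\]
Suppose that $p$ is positive and $u,v\in\Opt(p)$. The masses strictly decrease along the path. So every interior node $a$ satisfies $\tau(u,a)\ge\bar S(a)>\bar S(v)=\tau(u,v)$.

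Conversely, suppose that the path is an arch. Put mass $s=\tau(u,v)\in(0,1)$ on $v$ and $1-s$ on $u$. Then $u$ and $v$ have equal risk, the interior nodes have larger risk, and leaving the path increases the risk. Thus the optimal set is contained in $\{u,v\}$ throughout a small convex neighbourhood of this distribution. Varying $s$ shows that the linear function $p\mapsto R_p(u)-R_p(v)$ takes both signs in the neighbourhood. It therefore takes both signs, and hence the value zero, at positive distributions there.

(b) Assume $|Z|\ge2$. Let $v$ be a leaf of $\langle Z\rangle$ and $a$ its neighbour in $\langle Z\rangle$. Since $v$ is optimal, \eqref{eq:step} gives $S_{av}\ge\tau(a,v)\ge1/(1+\rho)$. The sets $B_{av}$ of different leaves are disjoint.

(c) Part (a) gives $d\le t$. If $\langle Z\rangle$ has $m\ge2$ leaves, every enclosed node is interior to one of the $m-1$ paths from a fixed leaf to the others. These paths are arches, so $Z$ encloses at most $(m-1)d$ nodes. Finally $m-1\le\rho$, and $m=2$ if $H$ is a path.
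\end{proof}

\citet{mekala} assume that the thresholds of the downward arcs increase down the tree, and that $\tau(r,c)\ge1/2$ for all $c\in C(r)$. We read ``increase'' in the weak sense, so that the symmetric loss is included.

\begin{theorem}\label{thm:monotone}
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $t=0$.
\item $\tau(a,b)\le\tau(b,c)$ for every path $a,b,c$ on three distinct nodes.
\item The assumptions of \citet{mekala} hold for some choice of root.
\end{enumerate}
\end{theorem}

\begin{proof}
If (b) fails at $a,b,c$, then this path is an arch and $t\ge1$. If (b) holds, the average threshold on an initial part of a path is at most the average on the whole path. Then $d=0$ and so $t=0$.

Assume (c). All downward arcs have threshold at least $1/2$, and $\tau(a,b)+\tau(b,a)=1$. If the path $a,b,c$ goes down twice or up twice, (b) follows from monotonicity. If it goes up and then down, then $\tau(a,b)\le1/2\le\tau(b,c)$.

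Assume (b). Orient every edge in a direction whose threshold is at most $1/2$. An oriented tree has a sink, and (c) holds with a sink as the root.
\end{proof}

\subsection{Constructing a tie from partial information}
Let $X$ be a subtree and fix a base node $z\in X$. The \emph{gain} of a node $v$ is $G(v)=R_p(z)-R_p(v)$. For $a\in X$, the \emph{fibre} $F_a$ is the set of nodes whose nearest node in $X$ is $a$, and $\mu_a=p(F_a)$. The fibres are subtrees that partition $[n]$. For an arc $(a,c)$ leaving $X$, define its \emph{promise} by
\[
\pi_X(a,c)=G(a)+\phi_{ac}(\mu_a).
\]
Every arc on the path from $a$ to a node of $B_{ac}$ has mass at most $\mu_a$. So \eqref{eq:step} gives
\begin{equation}\label{eq:promise}
G(v)\le\pi_X(a,c)\qquad\text{for all }v\in B_{ac}.
\end{equation}
The arc is \emph{live for $X$} if $\pi_X(a,c)>\max_{x\in X}G(x)$. This does not depend on the base node. The masses of the arcs inside $X$ determine the gains on $X$, the numbers $\mu_a$, and hence all promises.

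\begin{theorem}\label{thm:tie}
Let $p\in\Delta_n$, let $X$ be a subtree, and let $L\subseteq X$ be a nonempty set of nodes, each of which is the tail of an arc that is live for $X$. Then there is a tie that contains a node of $F_a\setminus\{a\}$ for every $a\in L$.
\end{theorem}

\begin{proof}
Fix a live arc $(a,c_a)$ for each $a\in L$. Being live is a strict inequality between continuous functions of $p$, so we may assume that $p$ is positive. Choose $\lambda$ with
\[
\max_{x\in X}G(x)<\lambda<\min_{a\in L}\pi_X(a,c_a).
\]
We redistribute the probability $\mu_a>0$ inside each fibre $F_a$. This changes only the masses of arcs inside $F_a$. Hence the gains on $X$ stay fixed, and $M_a=\max_{v\in F_a}G(v)$ is a continuous function of the distribution inside $F_a$ alone.

If all of $\mu_a$ is placed on $a$, then $M_a=G(a)<\lambda$. If $a\in L$ and all of $\mu_a$ is placed on a node $v$ attaining $\phi_{ac_a}(\mu_a)$, then $M_a\ge G(v)=\pi_X(a,c_a)>\lambda$. The positive distributions of $\mu_a$ on $F_a$ form a dense convex set. So we can choose one with $M_a=\lambda$ when $a\in L$, and one with $M_a<\lambda$ when $a\notin L$.

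These choices form a positive distribution on $[n]$ whose largest gain is $\lambda$. For every $a\in L$ this gain is attained in $F_a$, and it is not attained at $a$.
\end{proof}

\section{An algorithm with $\sigma_V+t$ node queries for any asymmetric loss}

\subsection{Ironed thresholds}
Without monotonicity, comparing $S_{ab}$ with $\tau(a,b)$ only tells us which of the two nodes $a,b$ is better. We use instead the \emph{ironed threshold}
\[
\bar\tau(a,b)=\max_{u\in B_{ba}}\ \min_{v\in B_{ab}}\tau(u,v).
\]
Call a node $z$ \emph{balanced} if $S_{zc}\le\bar\tau(z,c)$ for every neighbour $c$ of $z$.

\begin{theorem}\label{thm:iron}
\begin{enumerate}[label=(\alph*)]
\item If $s\le\bar\tau(a,b)$, then some $u\in B_{ba}$ satisfies $g_{au}(1-s)\ge\phi_{ab}(s)$.
\item $\bar\tau(a,b)+\bar\tau(b,a)=1$ for every arc $(a,b)$.
\item A balanced node can be found with $\sigma_V$ node queries, or with $\sigma_E$ edge queries.
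\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ range over $B_{ba}$ and $v$ over $B_{ab}$. By \eqref{eq:g}, $g_{uv}(s)=g_{av}(s)-g_{au}(1-s)$. Therefore
\[
\psi_{ab}(s):=\phi_{ab}(s)-\max_u g_{au}(1-s)=\min_u\max_v g_{uv}(s)=\max_v\min_u g_{uv}(s).
\]
Since $g_{uv}(s)=w(u,v)(s-\tau(u,v))$, the function $\psi_{ab}$ is continuous and strictly increasing, and $\psi_{ab}(s)\le0$ exactly when $s\le\bar\tau(a,b)$. This proves (a) and shows that $\bar\tau(a,b)$ is the unique zero of $\psi_{ab}$. By \eqref{eq:g} and the display, $\psi_{ba}(1-s)=-\psi_{ab}(s)$, which proves (b).

For (c), maintain a subtree $B$, initially $H$, such that $S_{ac}\le\bar\tau(a,c)$ for every arc $(a,c)$ leaving $B$. When $B$ has one node, that node is balanced.

With node queries, query a node $a$ that attains the minimum in $\sigma_V(B)$. If $a$ is balanced, stop. Otherwise some neighbour $c$ has $S_{ac}>\bar\tau(a,c)$, and $c\in B$ by the invariant. With edge queries, query an edge that attains the minimum in $\sigma_E(B)$, and use (b) to name its ends $a,c$ so that $S_{ac}\ge\bar\tau(a,c)$.

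In both cases replace $B$ by $B\cap B_{ac}$. The only new leaving arc is $(c,a)$, which satisfies the invariant by (b). The search number of $B$ drops by at least one.
\end{proof}

\subsection{Algorithm}
Algorithm~\ref{alg:main} finds a balanced node $z$ and then runs a best-first search outward from $z$, with $z$ as the base node for gains. It does not need the value of $t$, since the test $t=0$ is condition (b) of Theorem~\ref{thm:monotone}.

\begin{algorithm}[ht]
\KwData{$H=([n],E,W)$, the thresholds $\bar\tau$, and node queries to $p$}
\KwResult{An element of $\Opt(p)$}
$B=H$\;
\While{$|B|>1$}{
  query a node $a$ that attains the minimum in $\sigma_V(B)$\;
  \eIf{$S_{ac}>\bar\tau(a,c)$ for some neighbour $c$ of $a$}{$B=B\cap B_{ac}$\;}{$B=\{a\}$\;}
}
let $z$ be the node of $B$, and set $X=\{z\}$\;
\If{$t=0$}{return $z$\;}
\While{some arc is live for $X$}{
  select a live arc $(a,c)$ of largest promise\;
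  query $a$ and add all its neighbours to $X$\;
}
return a node of $X$ with the largest gain\;
\caption{Bayes optimal classification for an arbitrary asymmetric loss}
\label{alg:main}
\end{algorithm}

\subsection{Sufficiency of $\sigma_V+t$ node queries}
We analyse a more general form of the second loop, which is used again in later sections. Let $T$ be a subtree containing $z$, and call an arc \emph{eligible} if it leaves the current $X$ and its head is in $T$. A \emph{best-first search from $z$ in $T$} starts with $X=\{z\}$. While some eligible arc is live, it selects an eligible arc $(a,c)$ of largest promise. It then adds to $X$ a nonempty set of neighbours of $a$ in $T\setminus X$, and reads the masses of the arcs leading to them. This set need not contain $c$. If $T=H$, then by \eqref{eq:promise} a best node of the final $X$ is Bayes optimal.

Let $O$ be the set of tails of all arcs selected during the search. We call these nodes \emph{opened}. If $O$ is nonempty, it is a subtree containing $z$. Call $a\in O$ \emph{terminal} if, at the start of some step that selects an arc with tail $a$, no neighbour of $a$ outside the current $X$ belongs to $O$. When $H$ is rooted at $z$, every node of $O$ with no child in $O$ is terminal.

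\begin{theorem}\label{thm:search}
Consider a best-first search from $z$ in $T$ with $O\ne\emptyset$.
\begin{enumerate}[label=(\alph*)]
\item Every terminal node is the tail of an arc that is live for $O$.
\item There are at most $1+\rho$ terminal nodes.
\item If $z$ is balanced, then $|O|\le\max\{t,1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a path $a,b,c$ on three distinct nodes and $s\le S_{ab}$, equations \eqref{eq:step} and \eqref{eq:g} give
\begin{equation}\label{eq:consistent}
G(b)+\phi_{bc}(s)\le G(a)+g_{ab}(S_{ab})+\phi_{bc}(S_{ab})\le G(a)+\phi_{ab}(S_{ab}).
\end{equation}
We claim that the largest promise of an eligible arc never increases. The promise of an arc that remains eligible cannot increase, because the fibre of its tail can only shrink. A new eligible arc $(b,c)$ arises when $b$ is added as a neighbour of some $a$. By \eqref{eq:consistent}, its promise is at most the previous promise of the eligible arc $(a,b)$. This proves the claim.

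Let $\lambda$ be the promise of the last selected arc. By the claim, every selected arc had promise at least $\lambda$ when it was selected. At the start of the last step $O\subseteq X$ and the selected arc was live, so
\[
\lambda>\max_{x\in O}G(x)\ge G(z)=0.
\]

(a) Let $a$ be terminal, and let $(a,c)$ and $X$ be the selected arc and the current subtree at a step that shows this. Then $c\notin O$, and the fibre of $a$ with respect to $O$ contains its fibre with respect to $X$. Hence $\pi_O(a,c)\ge\pi_X(a,c)\ge\lambda$, and the arc is live for $O$.

For the rest of the proof, fibres are taken with respect to $O$.

(b) Suppose there are at least two terminal nodes. By (a) and Theorem~\ref{thm:tie}, some tie $Z$ meets $F_a\setminus\{a\}$ for every terminal $a$. A node of $Z\cap F_a$ farthest from $a$ is a leaf of $\langle Z\rangle$. These leaves are distinct, so Theorem~\ref{thm:arch}(b) gives the bound.

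(c) Suppose $|O|\ge2$. We show that every leaf of the unrooted tree $O$ is the tail of an arc that is live for $O$.

\textbf{Case 1: the leaf is not $z$.} It has no child in $O$, so it is terminal and (a) applies.

\textbf{Case 2: the leaf is $z$.} Let $b$ be its only neighbour in $O$. Some arc $(b,c)$ with $c\ne z$ was selected, and at that time the fibre of $b$ had probability at most $S_{zb}$. By \eqref{eq:consistent}, $\lambda\le\phi_{zb}(S_{zb})$. Since $z$ is balanced, Theorem~\ref{thm:iron}(a) gives a node $u\in B_{bz}$ with
\[
g_{zu}(1-S_{zb})\ge\lambda>0.
\]
In particular $u\ne z$. The fibre of $z$ with respect to $O$ is $B_{bz}$, which has probability $1-S_{zb}$. So the first arc on the path from $z$ to $u$ leaves $O$ and has promise at least $\lambda$. It is live for $O$.

By Theorem~\ref{thm:tie}, one tie $Z$ meets $F_a\setminus\{a\}$ for every leaf $a$ of $O$. Every node of $O$ lies on a path between two distinct leaves of $O$, and hence strictly between two nodes of $Z$. Thus $Z$ encloses all of $O$, and $|O|\le t$.
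\end{proof}

\begin{theorem}\label{thm:upper}
For every $p\in\Delta_n$, Algorithm~\ref{alg:main} returns a Bayes optimal classification after at most $\sigma_V+t$ node queries. If $t=0$, every balanced node is Bayes optimal.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:iron}(c), the first loop finds a balanced node $z$ with at most $\sigma_V$ queries.

\textbf{Case 1: $t=0$.} By Theorem~\ref{thm:monotone}, thresholds are nondecreasing along every path. For a neighbour $c$ of $z$ we therefore have $\tau(u,c)\le\tau(z,c)$ for all $u\in B_{cz}$, and so $S_{zc}\le\bar\tau(z,c)\le\tau(z,c)$. Along a path leaving $z$ the masses do not increase and the thresholds do not decrease. By \eqref{eq:step} the risk never decreases along such a path, so $z$ is optimal.

\textbf{Case 2: $t\ge1$.} The second loop is a best-first search from $z$ in $H$, so its output is optimal. It queries each opened node once, and $|O|\le t$ by Theorem~\ref{thm:search}(c).
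\end{proof}

\subsection{Time complexity analysis}
The number $\sigma_V+1$ is the vertex ranking number, or treedepth, of $H$, and $\sigma_E$ is its edge ranking number. Optimal rankings of a tree, and hence optimal search strategies, can be computed in linear time \citep{schaffer,lamyue}. The ironed thresholds can be computed from their definition in polynomial time.

When a node $a$ enters $X$, the largest promise of an arc with tail $a$ is $G(a)$ plus a maximum of affine functions evaluated at $\mu_a$. The family of functions depends only on $a$ and on the neighbour, if any, from which $a$ was reached. We store the upper envelope of each family in advance, evaluate it by binary search, and keep the results in a heap. After polynomial-time preprocessing of the loss, Algorithm~\ref{alg:main} therefore uses $\mathcal O(\log n)$ arithmetic operations for each probability that it reads.

\section{Necessity of the search number and the tie number}

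\begin{theorem}\label{thm:lower}
For every tree and every asymmetric tree-distance loss,
\[
Q_V\ge\max\Bigl\{\sigma_V,\frac{t+1}{2}\Bigr\},\qquad Q_E\ge\max\{\sigma_E,\,t+1\}.
\]
A randomized algorithm that errs with probability at most $1/3$ on each input needs $\Omega(\sigma_V+t)$ node queries in the worst case, with an absolute implied constant.
\end{theorem}

\begin{proof}
\textbf{The search number.} We have $\Opt(\delta_y)=\{y\}$. An adversary keeps a subtree $B$, initially $H$, such that all inputs $\delta_y$ with $y\in B$ agree with its answers. A query outside $B$ has the same answer on all these inputs. For a query inside $B$, the answer is the same on each component left after deleting the queried node or edge. The adversary passes to a component with the largest search number, which lowers that number by at most one. The algorithm cannot stop while $|B|\ge2$. Hence $Q_V\ge\sigma_V$ and $Q_E\ge\sigma_E$.

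\textbf{The tie number.} Both search numbers are at least $1$, so assume $t\ge1$. Let $p$ be positive and let $Z=\Opt(p)$ enclose $t$ nodes. For an edge $\{a,b\}$ of $\langle Z\rangle$ and small $\varepsilon>0$, put
\[
p^{\pm}=p\pm\varepsilon(\delta_b-\delta_a)\in\Delta_n.
\]
These distributions have the same masses as $p$ on every other edge. By \eqref{eq:step}, risk differences within each side of $\{a,b\}$ are unchanged, while $B_{ab}$ gains $\pm\varepsilon w(a,b)$ relative to $B_{ba}$. Since $Z$ meets both sides,
\[
\Opt(p^+)=Z\cap B_{ab},\qquad \Opt(p^-)=Z\cap B_{ba}.
\]
Consider an algorithm with error probability at most $\eta$. If its run on $p$ does not read this edge, then with the same random choices it gives the same output on $p^+$ and $p^-$, and one of these outputs is wrong. So on input $p$ it reads each edge of $\langle Z\rangle$ with probability at least $1-2\eta$.

Root $\langle Z\rangle$ at a leaf, and let the root and each enclosed node choose one edge to a child. This gives $t+1$ distinct edges. The edges chosen at even depths form a matching, and so do those chosen at odd depths. A node query reads at most one edge of a matching. Hence the expected number of queries on $p$ is at least $(1-2\eta)(t+1)$ for edge queries, and at least $(1-2\eta)(t+1)/2$ for node queries. We apply this with $\eta=0$ and with $\eta=1/3$.

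\textbf{The search number for randomized algorithms.} By \citet[Lemma 1.6]{cnp}, every tree of treedepth $h$ has a subtree of maximum degree at most $3$ and treedepth at least $\gamma h$, where $\gamma=\log_3\frac{1+\sqrt5}{2}$. So $H$ has a subtree $H'$ of maximum degree at most $3$ with $N\ge2^{\gamma(\sigma_V+1)-1}$ nodes. On the inputs $\delta_y$ with $y\in H'$, a node query has at most four possible answers. An algorithm with $q$ queries therefore succeeds on a uniformly random such input with probability at most $4^q/N$. Thus $q\ge\log_4(2N/3)$. Also $q\ge1$ because $n\ge2$, and together these give $q=\Omega(\sigma_V)$.
\end{proof}

From Theorems~\ref{thm:upper} and~\ref{thm:lower}, $Q_V\le\sigma_V+t<3Q_V$ for every loss.

\section{Bayes optimal classification with edge queries}
With edge queries it can be costly to find the relevant neighbours of a node of large degree. Let $f$ be the largest number of arcs that are live for $X$, over all subtrees $X$ and all $p\in\Delta_n$.

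\begin{theorem}\label{thm:edge}
For every asymmetric tree-distance loss, a Bayes optimal classification can be found in polynomial time within each of the following numbers of edge queries:
\begin{enumerate}[label=(\alph*)]
\item $\sigma_E+kt+1$;
\item $(\rho+2)\sigma_E+t$;
\item $\mathcal O((t+f)\log n)$.
\end{enumerate}
Moreover $Q_E\ge f$, so the bound in (c) is $\mathcal O(Q_E\log n)$.
\end{theorem}

\begin{proof}
First find a balanced node $z$ with $\sigma_E$ queries. For $X=\{a\}$ every arc $(a,c)$ is live, since $\phi_{ac}(1)\ge\ell(c,a)>0$. So all degrees are at most $f$. Replacing each node deletion by the deletion of its edges gives $\sigma_E\le f\sigma_V\le f\log_2n$. If $t=0$, we return $z$ and all three bounds hold. Assume $t\ge1$, root $H$ at $z$, and let $H_a$ be the subtree formed by $a$ and its descendants.

(a) Run the second loop of Algorithm~\ref{alg:main}, reading every edge incident with an opened node. Degrees are at most $k+1$ and $O$ contains $|O|-1$ edges. So at most $k|O|+1\le kt+1$ edges are read.

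(b) Order the children $c$ of each node by nonincreasing $\sigma_E(H_c)$, in the manner of Sethi--Ullman numbering \citep{sethi}. If $c$ is the $j$-th child of $a$, then
\begin{equation}\label{eq:order}
\sigma_E(H_a)\ge j-1+\sigma_E(H_c).
\end{equation}
To see this, we show that a subtree containing $a$ and $j$ of its child subtrees, each of edge search number at least $x$, has edge search number at least $x+j-1$. For $j=1$ this is monotonicity. For $j>1$, deleting any edge leaves a component that contains $a$ and at least $j-1$ of these subtrees, and induction applies.

Run a best-first search from $z$ in $H$ that adds, at each step, the first child of the selected tail not yet in $X$. Let $j(a)$ be the number of steps with tail $a$, and let $c(a)$ be the child added in the last of them. Then $c(a)$ is the $j(a)$-th child of $a$, and the later children of $a$ are never added. So $a$ is terminal whenever $c(a)\notin O$.

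The links from $a$ to $c(a)$ with $c(a)\in O$ partition $O$ into downward paths, each ending at a terminal node. Along one such path, \eqref{eq:order} telescopes to $\sum_a(j(a)-1)\le\sigma_E$. By Theorem~\ref{thm:search}(b) and (c), the number of queries in the search is
\[
\sum_{a\in O}j(a)\le|O|+(1+\rho)\sigma_E\le t+(1+\rho)\sigma_E.
\]

(c) We shrink a set of candidates in rounds, in the spirit of \citet{clarkson}. Start with $A=[n]$ and $m=1$. While $A\ne\emptyset$, put
\[
T=\bigl\{v:\ |A\cap H_v|>|A|/(2m)\bigr\}.
\]
This is a subtree containing $z$. Run a new best-first search from $z$ in $T$, adding at each step all children in $T$ of the selected tail. Let $X$ be the final subtree. If more than $m$ arcs are live for $X$, double $m$. Otherwise keep only those nodes of $A$ that lie in $H_c$ for some live arc $(a,c)$. When $A$ is empty, return the node of largest gain among the final subtrees of all rounds.

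By \eqref{eq:promise}, a node removed from $A$ has gain at most $\max_{x\in X}G(x)$ for the subtree $X$ of that round. Every node is eventually removed, so the output is optimal.

At the end of a round the head of every live arc lies outside $T$. Hence a round that does not double $m$ leaves at most $m\cdot|A|/(2m)=|A|/2$ candidates. We double $m$ only when $m<f$, so always $m<2f\le2n$, and there are $\mathcal O(\log n)$ rounds. In one round, a node of $X$ with a child in $X$ is opened, and there are at most $t$ opened nodes. The remaining nodes $v$ of $X$ lie in $T$ and have disjoint subtrees $H_v$, so there are fewer than $2m$ of them. Each round therefore makes at most $t+4f$ queries.

\textbf{Necessity of $f$ queries.} Take $X$ and $p$ with $f$ live arcs, and move the probability of each fibre $F_a$ to $a$. The same arcs remain live, and now $\Opt(p)\subseteq X$. Suppose that on this input a correct algorithm reads no edge with an end in $B_{ac}$, for some live arc $(a,c)$. Move the probability $\mu_a$ from $a$ to a node $v\in B_{ac}$ attaining $\phi_{ac}(\mu_a)$. The answers are unchanged, so the output is still in $X$. But now $G(v)=\pi_X(a,c)>\max_{x\in X}G(x)$, a contradiction. These edge sets are disjoint for different live arcs, so $Q_E\ge f$.
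\end{proof}

\section{Bayes optimal classification for a hierarchical softmax}
A hierarchical softmax specifies, for each node $a$ with children, a distribution $q_a$ on $\{a\}\cup C(a)$. It defines $S_r=1$, $S_c=S_a\,q_a(c)$ for $c\in C(a)$, and $p_a=S_a\,q_a(a)$. For a node $y$ without children, $p_y=S_y$. Every $p\in\Delta_n$ arises in this way. A query at $a$ returns $q_a$ and has a known cost $\kappa_a\ge0$, for example $1$ or $|C(a)|$. Nodes may be queried in any order. For a set $Z$ write $U(Z)=\bigcup_{v\in Z}U(v)$.

\begin{theorem}\label{thm:softmax}
For every asymmetric tree-distance loss and all costs $\kappa_a\ge0$, the least worst-case cost of a deterministic algorithm that finds a Bayes optimal classification is exactly
\[
\max_{Z\text{ a tie}}\ \sum_{a\in U(Z)}\kappa_a.
\]
Best-first search from the root attains this value for all choices of costs simultaneously.
\end{theorem}

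\begin{proof}
\textbf{Sufficiency.} Run a best-first search from $r$ in $H$ that queries the selected tail and adds all its children. The queried nodes are those of $O$, and $O\ne\emptyset$ because every arc leaving $\{r\}$ is live. A node $a\in O$ with no child in $O$ is terminal, and its fibre with respect to $O$ is $D(a)$. By Theorems~\ref{thm:search}(a) and~\ref{thm:tie}, one tie $Z$ contains a proper descendant of every such $a$. Hence $O\subseteq U(Z)$.

\textbf{Necessity.} Let $Z=\Opt(p)$ with $p$ positive. Run a correct algorithm on the distributions $q_a$ that define $p$, and let $v\in Z$ be its output. Suppose that it does not query some $a\in U(u)$, where $u\in Z$. Changing $q_a$ then leaves the output unchanged.

\textbf{Case 1: $a\in U(v)$.} Replace $q_a$ by $\delta_a$. Every arc on the path from $a$ to $v$ now has mass zero. By \eqref{eq:step}, $a$ has strictly smaller risk than $v$.

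\textbf{Case 2: $a\notin U(v)$.} Let $c$ be the child of $a$ with $u\in D(c)$. Since $p$ is positive, $S_a>0$ and $q_a(a)>0$. Move some probability from $q_a(a)$ to $q_a(c)$. This strictly increases $S_y$ for $y\in D(c)$ and changes no other $S_y$. With $r$ as the base node, $G(u)$ strictly increases. The gain $G(v)$ is unchanged, because $v\notin D(c)$. So $u$ has strictly smaller risk than $v$.

In both cases the output is wrong on the modified input. Hence the algorithm queries all of $U(Z)$.
\end{proof}

\section{Results}
Table~\ref{tab:results} collects the bounds. They hold for each tree and each choice of positive weights.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Access to $p$} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
Node queries & $\max\{\sigma_V,(t+1)/2\}$ & $\sigma_V+t$\\
\hline
Edge queries & $\max\{\sigma_E,\,t+1,\,f\}$ & $\sigma_E+kt+1$\\
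 & & $(\rho+2)\sigma_E+t$\\
 & & $\mathcal O((t+f)\log n)$\\
\hline
Hierarchical softmax & $\max_Z\sum_{a\in U(Z)}\kappa_a$ & $\max_Z\sum_{a\in U(Z)}\kappa_a$\\
\hline
\end{tabular}
\caption{Worst-case cost of finding a Bayes optimal classification}
\label{tab:results}
\end{table}

Four cases illustrate the table.

\textbf{Monotone thresholds.} Under the assumptions of \citet{mekala}, Theorems~\ref{thm:iron}, \ref{thm:upper} and~\ref{thm:lower} give exactly $Q_V=\sigma_V\le\log_2n$ and $Q_E=\sigma_E$. This holds for trees of any depth, whereas descent from the root can need one node query per level.

\textbf{Many local minima can be cheap.} Take a path on $n\ge3$ nodes with $w=1$ on every edge and thresholds $2/3,1/3,2/3,1/3,\dots$. With mass $1/2$ at each end, every second node is a strict local minimum of the risk, so local threshold tests leave $\Theta(n)$ candidates. However, no subpath with three or more edges is an arch. An arch must begin with the threshold $2/3$, so its average is at least $1/2$, which is the average of its first two arcs. Thus $t=1$, and $\log_2n+1$ node queries suffice.

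\textbf{Slight asymmetry can be costly.} Take a path whose thresholds strictly decrease within $(1/2-\varepsilon,1/2+\varepsilon)$. The whole path is an arch, so $t=n-2$ and $Q_E=n-1$, however small $\varepsilon$ is. The symmetric loss on the same path has $Q_E=\lceil\log_2n\rceil$.

\textbf{Large degree together with large asymmetry.} Let the root have $k\ge2$ children $a_i$, joined to it by weight $1/(2k)$ in both directions. Give each $a_i$ its own $k$ leaves $y$, with $\ell(a_i,y)=1$ and $\ell(y,a_i)=k$. Then $\rho=k$, $t\le k+1$ and $\sigma_E\le2k$. Put mass $1/k$ on each $a_i$ and take $X=\{r,a_1,\dots,a_k\}$ with base node $r$. We have $-1/(2k)<G(a_i)\le0$, and every arc from $a_i$ to a leaf has promise $G(a_i)+1/k>0$. Hence $Q_E\ge f\ge k^2$. So $Q_E=\Theta(\sigma_E+t)$ can fail when both $k$ and $\rho$ are unbounded.

\section{Conclusion}
For every asymmetric tree-distance loss, the number of nodes that must be inspected to find a Bayes optimal classification is, within a factor of $3$, the search number of the tree plus the tie number of the loss. In particular, a family of losses can be decoded with $\mathcal O(\log n)$ node queries if and only if its ties enclose $\mathcal O(\log n)$ nodes. On trees of bounded degree the same criterion applies to the number of subtree probabilities read. For a hierarchical softmax, the ties give the optimal worst-case cost exactly.

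\section{Future Improvements}
The following questions remain open:
\begin{itemize}
\item Theorem~\ref{thm:arch} computes $t$ exactly on paths and within a factor $\rho$ on all trees. Can $t$ be computed in polynomial time in general?
\item For edge queries with both $k$ and $\rho$ unbounded, can a polynomial-time algorithm replace the factor $\mathcal O(\log n)$ in Theorem~\ref{thm:edge} by a constant?
\item Our bounds concern exact decoding from exact probabilities. What replaces the tie number when a small excess risk is allowed, or when the answers are noisy?
\end{itemize}

\end{document}
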